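\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{Div}
\begin{document}

\begin{center}
{\Large\textbf{Best Gaussian approximation under convex loss to random walks and to the extreme value index estimator under random censoring}}
\end{center}
\begin{center}
Claude\\
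Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We find the smallest time-averaged loss with which a Wiener process can approximate $n$ steps of a random walk in $\R^d$ whose steps are standardized and have moments of all orders. The loss is any even convex function of the error that grows like $|x|^r$, $r>1$, and an event of vanishing probability $n^{-a+o(1)}$ may be discarded. With errors measured in units of $\sqrt{\log n}$, the optimum converges to the value of an explicit martingale control problem, governed by the third moments, with horizon $\min(1+2a,2)$. For $d=1$, and for the uniform empirical process, this gives closed-form constants in every $L^r$, $1<r<\infty$. Under a von Mises condition, and for sample fractions with negligible bias, we deduce the corresponding limits for the adapted Hill estimator of censored data, alone or jointly with the proportion of uncensored extremes.

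\section{\textbf{Introduction}}

\noindent Let $X$ and $Y$ be independent positive random variables with continuous distribution functions $F$ and $G$, whose tails $\overline F$ and $\overline G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. Under random censoring, one observes $n$ independent copies of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1(X\le Y)$. Put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $p:=\gamma/\gamma_1\in(0,1)$. Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics and $\delta_{[i:n]}$ their concomitants. The usual estimators of $\gamma$ and $p$ are
\[
\widehat\gamma^H(j):=\frac1j\sum_{i=1}^j\log\frac{Z_{n-i+1:n}}{Z_{n-j:n}},\qquad
\widehat p(j):=\frac1j\sum_{i=1}^j\delta_{[n-i+1:n]},
\]
and the adapted Hill estimator of $\gamma_1$ is $\widehat\gamma_1(j):=\widehat\gamma^H(j)/\max(\widehat p(j),1/j)$. The maximum only serves to avoid a division by zero.

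Einmahl \emph{et al.} (2008) proved that this estimator is asymptotically normal. Brahimi \emph{et al.} (2015) represented $\sqrt k(\widehat\gamma_1(k)-\gamma_1)$ and $\sqrt k(\widehat p(k)-p)$ by functionals of a single Brownian bridge, up to bias terms and $o_{\PP}(1)$ remainders. They used the weighted approximation of Cs\"org\H{o} \emph{et al.} (1986) and a version of it for increments, for which see Necir (2026). In practice these estimators are plotted against $j$. How small can the remainders be made along the whole plot, when the Gaussian process is chosen as well as possible?

This is a question about the invariance principle for a two-dimensional random walk. In the uniform norm, and under exponential moments, the best order of the error is $\log n$, by Koml\'os \emph{et al.} (1975) and, in several dimensions, Zaitsev (1998). At a single time the error can be kept bounded, and the role of the third moment is known; see Rio (2011), Bobkov (2018) and Bonis (2020). These results do not determine the best error averaged over time.

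We determine it, in every dimension, for all even convex losses of growth $r>1$. The mean quadratic loss is the linear case of the problem. Our concern is with the other cases, where three things happen. First, in dimension one the best error is asymptotically normal, whatever the loss. Second, its variance depends on the probability with which the approximation is allowed to fail. It is halved if this probability is only required to tend to zero, as in an $o_{\PP}$ statement. Third, in higher dimensions the problem is nonlinear. The error accumulates like a martingale as one passes from coarse scales to fine ones, and the covariance of each increment should be chosen in view of the error already made. This occurs in the censoring model.

Several ideas in the proofs come from earlier work. Transport along an Ornstein--Uhlenbeck flow goes back to Otto and Villani (2000), and was combined with Stein's method by Bonis (2020). Chatterjee (2012) brought Stein's method to strong approximation. Lemma \ref{Lswap} is a static relative of the second-order Boltzmann--Gibbs principle of Gon\c{c}alves and Jara (2014). The lower bound is in the spirit of the convolution theorem of H\'ajek (1970). A logarithm also accumulates over scales in planar random matching, where Ambrosio \emph{et al.} (2019) found the quadratic constant by linearization and heat kernel smoothing. For recent exact asymptotics in that problem, see Armegioiu \emph{et al.} (2026) and Huang \emph{et al.} (2026).

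Section \ref{sec2} contains the results and Section \ref{sec3} their proofs. Four lemmas, among them the construction of the basic coupling, are proved in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $S_j=\xi_1+\dots+\xi_j$, where the $\xi_i$ are independent and identically distributed (iid) in $\R^d$, with mean zero, covariance $I$ and moments of all orders. Put
\[
\kappa(x,y,z):=\E\,(x\cdot\xi_1)(y\cdot\xi_1)(z\cdot\xi_1).
\]
If $M$ is positive definite, with eigenvalues $m_i$ and orthonormal eigenvectors $v_i$, let
\begin{equation}\label{Psi}
\Psi(M):=\frac1{24\pi}\sum_{i,j,l=1}^d\kappa(v_i,v_j,v_l)^2\sqrt{\frac{m_im_jm_l}{m_i+m_j+m_l}}.
\end{equation}
This is a continuous function of $M$, independent of the choice of eigenvectors (see the proof of Lemma \ref{Lfield}). Define
\[
\KK:=\{\Sigma\ge0:\ \tr(M\Sigma)\ge\Psi(M)\text{ for every positive definite }M\}.
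\]
A \emph{loss} is an even convex function $\Phi:\R^d\to[0,\infty)$ such that, for some $r>1$ and $C$,
\begin{equation}\label{growth}
C^{-1}|x|^r-C\le\Phi(x)\le C(1+|x|^r).
\end{equation}
For $\tau>0$, we set
\begin{equation}\label{value}
\VV_\tau(\Phi):=\inf\E\,\Phi(\MM_\tau).
\end{equation}
The infimum is over all martingales $\MM_s=\int_0^s\sigma\,d\beta$, on any filtered probability space, where $\beta$ is a standard Wiener process in $\R^d$ and the control $\sigma$ is predictable with $\sigma\sigma^{\top}\in\KK$.

\begin{theorem}\label{T1}
Let $\Phi$ be a loss. Let $0\le\epsilon_n\to0$ satisfy $\log(1/\epsilon_n)/\log n\to a\in[0,\infty]$, and put $\tau:=\min(1+2a,2)$. Then
\[
\inf\E\Big[\frac1n\sum_{j=1}^n\Phi\Big(\frac{S_j-W(j)}{\sqrt{\log n}}\Big);\ \Omega\Big]\longrightarrow\VV_\tau(\Phi).
\]
For each $n$, the infimum is over all couplings of the walk with a standard Wiener process $W$ and all events $\Omega$ with $\PP(\Omega^c)\le\epsilon_n$. The same limit, with $d=1$ and $\kappa=1$, holds for
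\[
\inf\E\Big[\int_0^1\Phi\Big(\sqrt{\frac n{\log n}}\,\{\alpha_n(s)-B_n(s)\}\Big)ds;\ \Omega\Big],
\]
where $\alpha_n$ is the uniform empirical process and $B_n$ is a Brownian bridge.
\end{theorem}

From now on, $\mathcal N$ is a standard normal variable and
\[
c_0:=\frac1{24\sqrt3\,\pi}.
\]

\begin{corollary}\label{C1}
If $d=1$ and $\kappa=\E\xi_1^3$, then $\VV_\tau(\Phi)=\E\,\Phi(\kappa\sqrt{c_0\tau}\,\mathcal N)$. In particular, in the setting of Theorem \ref{T1} and for every $1<r<\infty$,
\[
\inf\E\Big[\int_0^1|\alpha_n(s)-B_n(s)|^rds;\ \Omega\Big]\sim\E|\mathcal N|^r\Big(\frac{c_0\tau\log n}n\Big)^{r/2}.
\]
\end{corollary}

\begin{remark}
The choice $\epsilon_n=0$ gives $\tau=2$, and a slowly vanishing $\epsilon_n$ gives $\tau=1$. For $\Phi(x)=x\cdot Mx$, a constant control is optimal and $\VV_\tau(\Phi)=\tau\Psi(M)$. In general, the Bellman equation attached to \eqref{value} is $\partial_\tau u=\frac12\Psi(\Hess u)$, $u(0,\cdot)=\Phi$. It is a nonlinear heat equation akin to those of Peng (2019). We make no use of it.
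\end{remark}

We return to censored data. Assume that $F$ and $G$ are absolutely continuous and satisfy the von Mises condition
\begin{equation}\label{vM}
\omega(x):=\sup_{y\ge x}\Big\{\Big|\frac{yF'(y)}{\overline F(y)}-\frac1{\gamma_1}\Big|+\Big|\frac{yG'(y)}{\overline G(y)}-\frac1{\gamma_2}\Big|\Big\}\to0,\quad x\to\infty.
\end{equation}
Let $k=k_n\to\infty$ with $k/n\to0$, and choose $x_n$ with $\PP(Z>x_n)=2k/n$. Assume that, for some $0\le a<\infty$,
\begin{equation}\label{kcond}
\epsilon_n=k^{-a+o(1)}\to0\quad\text{and}\quad\sqrt k\,\omega(x_n)=o(\epsilon_n).
\end{equation}
Put
\[
T_j:=j\begin{pmatrix}\widehat\gamma_1(j)/\gamma_1-1\\ \widehat p(j)-p\end{pmatrix},\qquad
\mathbf L:=\begin{pmatrix}1&-\sqrt{(1-p)/p}\\0&\sqrt{p(1-p)}\end{pmatrix}.
\]

\begin{theorem}\label{T2}
Assume \eqref{vM} and \eqref{kcond}, and put $\tau:=\min(1+2a,2)$. For every loss $\Phi$ on $\R^2$,
\[
\inf\E\Big[\frac1k\sum_{j=1}^k\Phi\Big(\frac{T_j-\mathbf LW(j)}{\sqrt{\log k}}\Big);\ \Omega\Big]\longrightarrow\VV_\tau(\Phi\circ\mathbf L).
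\]
The infimum is over couplings of the data with a standard planar Wiener process and over events with $\PP(\Omega^c)\le\epsilon_n$. The value $\VV_\tau$ is computed from
\begin{equation}\label{kappa}
\kappa(x,x,x)=2x_1^3+\frac{1-2p}{\sqrt{p(1-p)}}\,x_2^3.
\end{equation}
\end{theorem}

\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T2}, the following hold.

(i) For $1<r<\infty$, with the infimum over one-dimensional $W$,
\[
\inf\E\Big[\frac1k\sum_{j=1}^k\Big|\frac{j(\widehat\gamma_1(j)/\gamma_1-1)-p^{-1/2}W(j)}{\sqrt{\log k}}\Big|^r;\ \Omega\Big]\longrightarrow\Big|3-\frac1p\Big|^r(c_0\tau)^{r/2}\,\E|\mathcal N|^r.
\]

(ii) Suppose that the first coordinate of $T_j-\mathbf LW(j)$ attains this limit for $r=2$. Then the corresponding normalized mean square of the second coordinate tends to infinity.

(iii) If $p\ne1/2$ and $\Phi(x)=|\mathbf L^{-1}x|^4$, then no constant control attains $\VV_\tau(\Phi\circ\mathbf L)$.
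\end{corollary}

\begin{remark}
The limit in (i) vanishes exactly when one third of the extremes are uncensored. By (ii), using one Gaussian process for both statistics has a price: a process that is optimal for $\widehat\gamma_1$ in mean square cannot even achieve the order $\sqrt{\log k}$ for $\widehat p$.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent We treat the two assertions of Theorem \ref{T1} together. In the first case, $\xi=(\xi_1,\dots,\xi_n)$ is the vector of steps, and the \emph{reference law} is that of a step. In the second, $\xi_i+1$ is the number of sample points in $((i-1)/n,i/n]$, so that $S_j=\sqrt n\,\alpha_n(j/n)$. The reference law is then the centred Poisson law with parameter $1$, for which $\kappa=1$.

In both cases $\xi$ is exchangeable, and any $m\le n/2$ of its coordinates have a bounded density with respect to $m$ independent copies of the reference law. Indeed, in the second case this density is at most $\max_j\PP(\mathrm{Poi}(n-m)=j)/\PP(\mathrm{Poi}(n)=n)\le C$. After splitting a sum into three parts, we may therefore apply Rosenthal's inequality to linear forms in $\xi$, and to averages of a polynomial over disjoint triples of coordinates.

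Put $\ell:=\sqrt{\log n}$. For a random array $V$, we write $V=\OO(b)$ if, for every $\nu<\infty$, each entry has $L^\nu$ norm at most $C_\nu b$. Constants never depend on $n$, on the entry, or on the time $t$ introduced below. We also write $\|V\|_\nu:=(n^{-1}\sum_i\E|V_i|^\nu)^{1/\nu}$. Convexity and \eqref{growth} give
\[
|\Phi(x+y)-\Phi(x)|\le C|y|(1+|x|+|y|)^{r-1}.
\]
So terms of $\|\cdot\|_r$ norm $o(\ell)$ may be ignored in the error. In particular, only the points $j/n$ matter in the second case.

We call $i\in\{1,\dots,n\}$ a site and $e\in\{1,\dots,n-1\}$ an edge. For arrays with values in $\R^d$, let $\bar x:=n^{-1}\sum_ix_i$ and
\[
(\nabla x)_e:=x_{e+1}-x_e,\qquad(\nabla^*y)_i:=y_{i-1}-y_i,\qquad(\mathsf Sx)_e:=\sum_{i\le e}(x_i-\bar x),
\]
with $y_0=y_n=0$. Then $\mathsf S\nabla^*y=-y$. Put $\Lambda:=\nabla^*\nabla$. A positive definite $d\times d$ matrix $N$ acts on each entry of an array, and we set $A_N:=e^{-\Lambda N}$ and $A_t:=A_{tI}$.

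Let $z$ be a standard Gaussian vector in $(\R^d)^n$, and let colons denote Wick products. Define the vector $\kappa(x,y)$ by $\kappa(x,y)\cdot v=\kappa(x,y,v)$. With $u:=A_Nz$, we introduce the following polynomials in $z$:
\[
h_{N,i}:=\tfrac16\wick{\kappa(u_i,u_i,u_i)},\qquad g_{N,i}:=\tfrac12\wick{\kappa(u_i,u_i)},\qquad q_N:=\nabla A_Ng_N.
\]
For constants $w_i$, we have $\grad\sum_iw_ih_{N,i}=A_N(wg_N)$. Finally, put
\[
\beta_n^N(s):=-\frac1\ell\int_{n^{\tau-s}}^{n^\tau}Nq_{tN}\,dt,\qquad0\le s\le\tau.
\]
This array is indexed by edges, and we give it the value $0$ at $n$. The parameter $s$ runs from coarse scales to fine ones. By Lemma \ref{Lfield}, the values of these arrays at a typical edge converge to correlated Brownian motions $\beta^N$, with
\begin{equation}\label{Gamma}
\E\,\beta^N(s)\beta^{N'}(s')^\top=\min(s,s')\,\Gamma(N,N'),\qquad\tr\big(N^{-1}\Gamma(N,N')\big)=\Psi(N^{-1}).
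\end{equation}
The last expression does not depend on $N'$. By the Cauchy--Schwarz inequality, it follows that $\Gamma(N',N')\in\KK$.

We shall twice use the superposition principle (Ambrosio \emph{et al.}, 2008, Theorem 8.2.1). Let a weakly continuous family of laws $\mu_t$ on a Euclidean space satisfy $\partial_t\mu_t+\operatorname{div}(V_t\mu_t)=0$ on a compact interval, with $\iint|V_t|^2d\mu_t\,dt<\infty$. Then there is a process with marginals $\mu_t$ whose paths solve $\dot y_t=V_t(y_t)$.

\subsection{Proof of Theorem \ref{T1}}

\emph{Step 1: a basic coupling.} If $\tau=2$, apply Lemma \ref{Lcoupling} with $T=n^2$ and no exceptional event. Otherwise apply it with $T=Cn/\epsilon_n^2=n^{\tau+o(1)}$. In the first case, couple the means so that $n(\bar\xi-\bar z)$ is bounded in $L^r$. This is possible because, for $\nu\ge2$ and finite moments of order $\nu+2$, the Wasserstein distance of order $\nu$ between $S_n/\sqrt n$ and the normal law is $O(n^{-1/2})$ (Bonis, 2020). In the second case, take $\bar z$ independent of everything else.

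The error $\Delta_j$ of this coupling is $S_j-\sum_{i\le j}z_i$ in the first case and $(\mathsf S\xi-\mathsf Sz)_j$ in the second. By Lemmas \ref{Lcoupling} and \ref{Lfield}(ii),
\begin{equation}\label{base}
\Delta=\ell\beta_n^I(\tau)+R\ \text{ on }\Omega_0,\qquad\|R\|_r=o(\ell),\qquad\PP(\Omega_0^c)\le\epsilon_n.
\end{equation}
Any other coupling can be glued to this one along $\xi$. It is then described by a second standard Gaussian vector $z'$, with $\bar z'=\bar z$ in the second case. Its error is $\Delta+D$, where
\begin{equation}\label{D}
D_j:=\sum_{i\le j}(z_i-z_i'),\qquad z'-z=\nabla^*(D_e)_{e<n}-D_n\mathbf 1_{\{n\}}.
\end{equation}

\emph{Step 2: weights.} Fix $0<\eta\le s<s'\le\tau$, with $\eta<1$, and put $t_1:=n^{\tau-s'}$ and $t_2:=n^{\tau-s}$. A \emph{weight at time $s$} is an array
\[
w_i(z)=\varphi\Big(\frac in,\ \big(\beta_n^{N_l}(s_l)_i-\beta_n^{N_l}(\eta)_i\big)_{l\le m}\Big),\qquad\eta\le s_l\le s,
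\]
where $\varphi$ is real, smooth and compactly supported, and vanishes when its first argument exceeds $1-\eta$. It involves only times $t\in[t_2,n^{\tau-\eta}]$. Since $\nabla^*q_{tN}=\OO(t^{-3/2})$, we have $w_i-w_j=\OO(|i-j|t_2^{-1/2})$. Lemma \ref{Lheat}(ii) then gives $\nabla A_{tN}(wg_{tN})-wq_{tN}=\OO(t_2^{-1/2}t^{-1/2})$. Hence
\begin{equation}\label{comm}
\int_{t_1}^{t_2}N\nabla A_{tN}(wg_{tN})\,dt=-\ell\,w\,\{\beta_n^N(s')-\beta_n^N(s)\}+\OO(1).
\end{equation}

\emph{Step 3: an orthogonality relation.} Consider a sequence of couplings and events with bounded expected loss. Intersect the events with $\Omega_0$, and call the result $\Omega$. Then $\PP(\Omega^c)\le2\epsilon_n$ and $\|D\mathbf 1_\Omega\|_r\le C\ell$. We claim that, for every $N$ and every weight at time $s$,
\begin{equation}\label{orth}
\E\Big[\frac1n\sum_ew_e\,\frac{D_e}\ell\cdot N^{-1}\{\beta_n^N(s')_e-\beta_n^N(s)_e\};\ \Omega\Big]\to0.
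\end{equation}
To prove this, put
\[
f_i:=\int_{t_1}^{t_2}h_{tN,i}\,dt=\OO(t_2^{1/4}),\qquad\mathcal T(z):=\sum_iw_i(z)f_i(z).
\]
We evaluate $\E[\mathcal T(z')-\mathcal T(z);\Omega]$ in two ways.

The gradient of $\mathcal T$ is $\int_{t_1}^{t_2}A_{tN}(wg_{tN})\,dt+\sum_if_i\grad w_i$. The first term has Euclidean norm $\OO(\sqrt{nt_2})$. The Jacobian of $q_{tN_l}$ has operator norm at most $Ct^{-1/2}\max_i|(A_{tN_l}z)_i|=\OO(n^{\eta/4}t^{-3/4})$. So the Jacobian of $w$ has norm $\OO(n^{\eta/4}n^{(\tau-\eta)/4})$, and altogether $|\grad\mathcal T|=\OO(n^{(1+\tau)/2-\eta/4})$. The Gaussian Poincar\'e inequality $\E|\mathcal T-\E\mathcal T|^\nu\le C_\nu\E|\grad\mathcal T|^\nu$ gives
\[
n^{-1}(\mathcal T-\E\mathcal T)=\OO(n^{(\tau-1)/2-\eta/4}).
\]
Now $\E\mathcal T(z')=\E\mathcal T(z)$ and $\PP(\Omega^c)\le n^{-(\tau-1)/2+o(1)}$. H\"older's inequality on $\Omega^c$, with $\nu$ large, yields
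\begin{equation}\label{first}
n^{-1}\E[\mathcal T(z')-\mathcal T(z);\Omega]\to0.
\end{equation}

For the second evaluation, fix $1<r_0<\min(r,2)$. Let $1\le t\le n^{\tau-\eta}$, $u=A_{tN}z$ and $u'=A_{tN}z'$. Since $D_n=\OO(\sqrt n)$, relation \eqref{D} and Lemma \ref{Lheat}(iv) show that
\[
u'-u=A_{tN}\nabla^*D+\OO(n^{-10})\quad\text{at sites }i\le(1-\eta/2)n.
\]
The other sites are at distance at least $\eta n/2$ from the support of $w$, so their contribution below is negligible by the same lemma. We omit them from the norms. Thus $\|(u'-u)\mathbf 1_\Omega\|_r\le C\ell t^{-1/2}$, while $u$ and $u'$ are $\OO(t^{-1/4})$. On the support of $w$, H\"older's inequality gives
\begin{equation}\label{lip}
\|\{q_{tN}(z')-q_{tN}(z)\}\mathbf 1_\Omega\|_{r_0}\le C\ell t^{-5/4},
\end{equation}
and likewise for each $N_l$. Hence $\|\{w(z')-w(z)\}\mathbf 1_\Omega\|_{r_0}\le Ct_2^{-1/4}$, and
\[
n^{-1}\sum_i\E\big[|w_i(z')-w_i(z)|\,|f_i(z')|;\Omega\big]\le C.
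\]
Next, by Taylor's formula,
\[
|h_{tN,i}(z')-h_{tN,i}(z)-g_{tN,i}(z)\cdot(u_i'-u_i)|\le C(|u_i|+|u_i'|)^{3-r_0}|u_i'-u_i|^{r_0}.
\]
The expectation on $\Omega$ of the right-hand side, averaged over $i$, is at most $C\ell^{r_0}t^{-(3+r_0)/4}$. Its integral over $t\ge1$ is $o(\ell^2)$. Therefore
\[
\frac1n\E[\mathcal T(z')-\mathcal T(z);\Omega]=\frac1n\E\Big[D\cdot\int_{t_1}^{t_2}\nabla A_{tN}(wg_{tN})\,dt;\ \Omega\Big]+o(\ell^2).
\]
With \eqref{comm} and \eqref{first}, this proves \eqref{orth}.

\emph{Step 4: the lower bound.} Evaluate all arrays at an independent uniform edge. Let $N$ range over a countable dense set containing $I$. Along a subsequence, the $\beta_n^N$ (at a dense set of times containing $\tau$) and $D\mathbf 1_\Omega/\ell$ converge jointly in law to the $\beta^N$ and to some $D^*\in L^r$. By \eqref{base} and Fatou's lemma, the lower limit of the expected loss is at least $\E\Phi(\beta^I(\tau)+D^*)$.

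Let $(\mathcal F_s)$ be the filtration of the family $\boldsymbol\beta=(\beta^N)$. Since $r>1$, we may pass to the limit in \eqref{orth}. Letting $\eta\downarrow0$ and using a monotone class argument, we get
\begin{equation}\label{orth2}
\E\big[w\,D^*\cdot N^{-1}\{\beta^N(s')-\beta^N(s)\}\big]=0
\end{equation}
for all $s<s'$ and all bounded $\mathcal F_s$-measurable $w$.

Write $\E[D^*\mid\boldsymbol\beta]=\psi(\boldsymbol\beta)$, and replace $D^*$ by $\frac12\{\psi(\boldsymbol\beta)-\psi(-\boldsymbol\beta)\}$. This preserves \eqref{orth2} and makes $D^*$ centred. It does not increase the expected loss, because $\Phi$ is even and convex.

Put $\MM_s:=\beta^I(s)+\E[D^*\mid\mathcal F_s]$. After orthogonalization, the filtration is generated by countably many independent Wiener processes. So $\MM$ is a continuous martingale, starting at $0$, with bracket of the form $\int\Sigma_s\,ds$. Relation \eqref{orth2} says that $\E[D^*\mid\mathcal F_s]\cdot M\beta^N(s)$ is a martingale, where $M=N^{-1}$. By \eqref{Gamma}, the covariation of $\MM$ and $M\beta^N$, summed over coordinates, therefore equals $s\Psi(M)$. The Kunita--Watanabe inequality gives, almost everywhere,
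\[
\Psi(M)^2\le\tr(M\Sigma_s)\tr(M\Gamma(N,N))=\tr(M\Sigma_s)\,\Psi(M).
\]
Hence $\Sigma_s\in\KK$. On an extension of the space, $\MM=\int\Sigma^{1/2}d\beta$, and so $\E\Phi(\MM_\tau)\ge\VV_\tau(\Phi)$. This proves the lower bound.

\emph{Step 5: steering the error.} Consider a finite sum
\begin{equation}\label{Xi}
\Xi_n(z)=\sum w\,\big\{(\beta_n^N-\beta_n^I)(s')-(\beta_n^N-\beta_n^I)(s)\big\},
\end{equation}
in which each term has its own $N$, $s<s'$ and weight $w$ at time $s$. We construct a standard Gaussian vector $z'$ with $D_n=0$ and $\|D-\ell\,\Xi_n(z)\|_r=o(\ell)$.

For a vector field $V$, put $\Div V:=z\cdot V-\operatorname{div}V$, and apply $\Div$ to matrix fields row by row. If $J$ is antisymmetric, then $\Div\Div J=0$. In that case the Gaussian law is a stationary solution of the continuity equation with velocity $-\Div J$.

Take one term of \eqref{Xi}. For $x,x'\ge0$, write $h=h_{xN+x'I,\,i}$, and define the antisymmetric matrices
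\[
J_i(x,x'):=\Lambda(N\Hess h-\Hess h\,N)\Lambda,\qquad J:=\sum_iw_i\iint_{t_1\le x+x'\le t_2}J_i(x,x')\,dx\,dx'.
\]
Let $\mathcal L_N:=\Div\Lambda N\grad$. We have $\grad\mathcal L_Nh=\mathcal L_N\grad h+\Lambda N\grad h$. Since $h$ is a Wick product, we also have $\partial_xh=-\mathcal L_Nh$ and $\partial_{x'}h=-\mathcal L_Ih$. Therefore
\[
\Div J_i=\Lambda N\mathcal L_I\grad h-\Lambda\mathcal L_N\grad h=\partial_x(\Lambda\grad h)-\partial_{x'}(\Lambda N\grad h).
\]
Apply Green's formula. On a slanted side $x+x'=t$ of the domain, the length is of order $t$ and $\nabla A(wg)=\OO(1/t)$. Thus
\[
\sum_iw_i\iint\Div J_i=\nabla^*\Big\{\int_{t_1}^{t_2}\big[N\nabla A_{tN}(wg_{tN})-\nabla A_t(wg_{tI})\big]dt+\OO(1)\Big\}.
\]
The remaining part of $\Div J$ is $-\iint\sum_iJ_i\grad w_i$. By Lemma \ref{Lheat}, for each component of $q_{tN_l}$ the entries of $\Lambda\grad q_{tN_l}$ are $\OO(t^{-3/2}t^{-1/2}t^{-1/4})$. So $\Lambda\grad w_i=\OO(t_2^{-5/4})$. With $A=A_{xN+x'I}$, the matrix $\Hess h$ maps an array $c$ to $A\{\mathbf 1_{\{i\}}\kappa((Az)_i,(Ac)_i)\}$. It follows that
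\[
\sum_iJ_i\grad w_i=\nabla^*\OO\big((x+x')^{-3/4}t_2^{-5/4}\big),
\]
and the double integral of this is $\nabla^*\OO(1)$. Adding the matrices $J$ of all terms and using \eqref{comm}, we obtain
\[
-\Div J=\nabla^*\{\ell\,\Xi_n+\OO(1)\}.
\]

The superposition principle gives a process $(z^\theta)_{0\le\theta\le1}$ with this velocity and standard Gaussian marginals. We glue it to the basic coupling at $z^0=z$, and take $z':=z^1$. Since $z^\theta-z=\nabla^*\OO(\ell)$, the argument for \eqref{lip} gives
\[
q_{tN}(z^\theta)-q_{tN}(z)=\OO\big(\min(t^{-1},\ell t^{-5/4})\big).
\]
Hence $\Xi_n(z^\theta)-\Xi_n(z)=\OO(\ell^{-1}\log\ell)$, and $D=\ell\,\Xi_n(z)+\OO(\log\ell)$, as required.

By \eqref{base} and Lemma \ref{Lfield}, the upper limit of the infimum in the theorem is at most $\E\Phi(\beta^I(\tau)+\Xi)$, where $\Xi$ is the limit of $\Xi_n$ at a uniform edge. Limits of weights at time $s$ approximate any bounded $\mathcal F_s$-measurable variable in every $L^\nu$. So the upper limit is at most
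\begin{equation}\label{lifted}
\E\,\Phi\Big(\sum_b\sum_l\pi_{b,l}\{\beta^{N_l}(s_{b+1})-\beta^{N_l}(s_b)\}\Big)
\end{equation}
for any partition $(s_b)$ of $[0,\tau]$, any finite family $(N_l)$, and any $\mathcal F_{s_b}$-measurable probability vectors $(\pi_{b,l})_l$. Here the filtration is taken to include the $\beta^{N_l}$.

\emph{Step 6: the upper bound.} It remains to bring \eqref{lifted} down to $\VV_\tau(\Phi)$. Let $\mathcal C$ be the convex set of matrices that dominate a convex combination of the $\Gamma(N,N)$. Then $\KK\subset\overline{\mathcal C}$. Otherwise some $\Sigma\in\KK$ would be separated from $\overline{\mathcal C}$ by a matrix $M$, necessarily nonnegative, with $\tr(M\Sigma)<\inf_N\tr(M\Gamma(N,N))$. But for $N=(M+\varepsilon I)^{-1}$, relation \eqref{Gamma} gives
\[
\tr(M\Gamma(N,N))\le\Psi(M+\varepsilon I)\le\tr((M+\varepsilon I)\Sigma),
\]
a contradiction as $\varepsilon\downarrow0$. So, for $\Sigma\in\KK$ and $\varepsilon>0$, there are matrices $N_l$ and a probability vector $\pi$ with
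\begin{equation}\label{dom}
\Sigma+\varepsilon I\ge\sum_l\pi_l\Gamma(N_l,N_l)\ge\operatorname{Cov}\Big(\sum_l\pi_l\beta^{N_l}(1)\Big).
\end{equation}

Take a martingale in \eqref{value} with finite expected loss. By the Burkholder--Davis--Gundy inequalities, it can be approximated in $L^r$ by using piecewise constant controls $\sigma_b$ with finitely many values. Moving each value to a nearest point of the closed set $\{\sigma:\sigma\sigma^\top\in\KK\}$ at most doubles its distance to the original control, so we may keep the constraint. Add an independent Wiener process of covariance $\varepsilon I$. Given the past, the $b$th increment is now centred normal with covariance $(s_{b+1}-s_b)(\sigma_b\sigma_b^\top+\varepsilon I)$.

We reproduce this sequence in law, one step at a time. Draw $\sigma_b$ from its conditional law given the earlier controls and increments, by independent randomization. By \eqref{dom}, realize the next increment as an increment of some $\sum_l\pi_l\beta^{N_l}$ plus a fresh centred normal vector. Now take the conditional expectation given $\boldsymbol\beta$. The added normal vectors disappear, and the coefficients become $\mathcal F_{s_b}$-measurable probability vectors. By Jensen's inequality, we obtain an expression \eqref{lifted} that is no larger than the expected loss of the approximating martingale. This completes the proof.\hfill$\Box$

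\subsection{Proof of Corollary \ref{C1}}

For $d=1$, we have $\Psi(m)=c_0\kappa^2m$ and $\KK=[c_0\kappa^2,\infty)$. The bracket of any martingale in \eqref{value} reaches $c_0\kappa^2\tau$ by time $\tau$. At that stopping time the martingale is centred normal with variance $c_0\kappa^2\tau$, by the Dambis--Dubins--Schwarz theorem. Optional stopping and Jensen's inequality give the lower bound, and the constant control attains it.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

We first make a total variation reduction, of the kind developed in Reiss (1989). By Chernoff's inequality, $\PP(Z_{n-k:n}<x_n)\le e^{-k/4}$. Given $Z_{n-k:n}=x\ge x_n$, the $k$ upper pairs $(\log(Z/x),\delta)$, taken in random order, are iid with density
\[
\mu_\delta(v)\exp\Big\{-\int_0^v(\mu_0+\mu_1)\Big\},\qquad|\mu_1-\mu_1^*|+|\mu_0-\mu_0^*|\le\omega(x_n),
\]
where $\mu_1^*=1/\gamma_1$ and $\mu_0^*=1/\gamma_2$. The Kullback--Leibler divergence of this law from the one with constant hazards $\mu_\delta^*$ is
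\[
\sum_{\delta=0,1}\int_0^\infty\Big(\mu_\delta\log\frac{\mu_\delta}{\mu_\delta^*}-\mu_\delta+\mu_\delta^*\Big)(v)\,e^{-\int_0^v(\mu_0+\mu_1)}dv\le C\omega(x_n)^2.
\]
By Pinsker's inequality, the law of $(T_j)_{j\le k}$ is within $C\sqrt k\,\omega(x_n)+e^{-k/4}=o(\epsilon_n)$, in total variation, of its law under constant hazards. So the infimum lies between the infima for constant hazards with exceptional probabilities $2\epsilon_n$ and $\epsilon_n/2$. Both of these correspond to the same $\tau$.

Under constant hazards, R\'enyi's representation gives
\[
j\widehat\gamma^H(j)=\gamma\sum_{i\le j}E_i,\qquad j\widehat p(j)=P_j:=\sum_{i\le j}\delta_i,
\]
with independent standard exponential $E_i$ and Bernoulli$(p)$ variables $\delta_i$. If $P_j\ge1$, then
\[
j\Big(\frac{\widehat\gamma_1(j)}{\gamma_1}-1\Big)=\Big(1+\frac{jp-P_j}{P_j}\Big)\sum_{i\le j}\Big(E_i-\frac{\delta_i}p\Big).
\]
The event $P_j<jp/2$ has exponentially small probability. Hence
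\begin{equation}\label{lin}
T_j=\mathbf LS_j+\OO(1),\qquad\xi_i:=\Big(E_i-1,\ \frac{\delta_i-p}{\sqrt{p(1-p)}}\Big).
\end{equation}
These steps are standardized, with third moments \eqref{kappa}. Theorem \ref{T1}, with $k$ in place of $n$, gives the result.\hfill$\Box$

\subsection{Proof of Corollary \ref{C2}}

Let $v:=(\sqrt p,-\sqrt{1-p})$ and $v':=(\sqrt{1-p},\sqrt p)$. From \eqref{kappa},
\[
\kappa(v,v,v)=(3p-1)/\sqrt p,\qquad\kappa(v,v,v')=\sqrt{1-p}.
\]
The first coordinate of $\mathbf Lx$ is $v\cdot x/\sqrt p$. So (i) follows from the reduction above, \eqref{lin}, and the one-dimensional result for the walk $v\cdot S_j$.

For any orthonormal pair $v,v'$, formula \eqref{Psi} gives
\begin{equation}\label{sqrt}
\Psi(vv^\top+\varepsilon v'v'^\top)\ge c_0\kappa(v,v,v)^2+\frac{\kappa(v,v,v')^2}{8\pi}\sqrt{\frac\varepsilon{2+\varepsilon}}.
\end{equation}
Suppose that (ii) fails along a subsequence. Then the expected loss for $\Phi(\mathbf Lx)=(v\cdot x)^2+\varepsilon(v'\cdot x)^2$ has upper limit at most $\tau c_0\kappa(v,v,v)^2+C\varepsilon$. By Theorem \ref{T2}, it is asymptotically at least $\tau$ times \eqref{sqrt}. This is impossible for small $\varepsilon$.

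For (iii), note that $\kappa(v,v)\ne0$ for every unit vector $v$ when $p\ne1/2$. So \eqref{sqrt} shows that every $\Sigma\in\KK$ is nonsingular. Suppose that the constant covariance $\Sigma$ is optimal, and put $u(s,x):=\E|x+\Sigma^{1/2}\beta(\tau-s)|^4$ and $M:=\Hess u(\tau/2,x)$. If $\tr(M\Sigma)>\Psi(M)$, we can switch to the covariance $\Gamma(M^{-1},M^{-1})$ for a short time, whenever $\MM_{\tau/2}$ is near $x$. By It\^o's formula, this lowers the expected loss. So $\tr(M\Sigma)=\Psi(M)$ for every $x$. Letting $x$ tend to infinity along $v=(\cos\theta,\sin\theta)$, we obtain
\[
\tr\{(I+2vv^\top)\Sigma\}=\Psi(I+2vv^\top)\quad\text{for all }\theta.
\]
The left-hand side is a trigonometric polynomial of degree at most $2$. By \eqref{kappa}, the third harmonic of $\kappa(v,v,v)$ is $b\cos(3\theta+\theta_0)$ with $b\ne0$. Up to sign, $\kappa(v,v',v')$ has the same third harmonic, and $\kappa(v,v,v')$ and $\kappa(v',v',v')$ have $b\sin(3\theta+\theta_0)$. So the right-hand side has a sixth harmonic of amplitude
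\[
\frac{b^2}{48\pi}\Big(\sqrt3+3\sqrt{\frac35}-\frac9{\sqrt7}-\frac1{\sqrt3}\Big),
\]
in which the bracket equals $0.0768\ldots$. This is a contradiction.\hfill$\Box$

\medskip\noindent\textbf{Concluding notes}\medskip

\noindent On the scale $\sqrt{\log n}$, the best time-averaged accuracy of a Gaussian approximation depends only on the third moments, the loss, and the order of the probability of failure. The uniform norm and the case $r=1$ are not covered; the condition $r>1$ is essential to Step 3. We have made no attempt to reduce the number of moments. For censored data, our assumptions are stronger than those needed for asymptotic normality, and \eqref{kcond} excludes sample fractions with a nonzero asymptotic bias.

\section{\textbf{Appendix}}

\begin{lemma}\label{Lheat}
Let $t>0$, and view $A_t$ as an $n\times n$ matrix.

(i) The entries of $A_t$ are at most $C(t^{-1/2}+n^{-1})$, those of $\nabla A_t$ are $O(t^{-1})$, and those of $\Lambda A_t$ and $\nabla A_t\nabla^*$ are $O(t^{-3/2})$. The same bounds hold for any matrix-valued function of $\Lambda$ whose norm at the eigenvalue $\lambda$ is at most $e^{-ct\lambda}$.

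(ii) $A_t$ is symmetric and stochastic. The absolute row and column sums of $\nabla A_t$ are at most $Ct^{-1/2}$, and $\sum_i|i-e|\,|\nabla A_t(e,i)|\le C$.

(iii) $\nabla A_t=K_t\nabla$, where $K_t:=e^{-t\nabla\nabla^*}$ has entries in $[0,Ct^{-1/2}]$ and row sums at most $Ce^{-t/n^2}$.

(iv) For fixed $\eta>0$, we have $A_t(i,j)=O(n^{-20})$ when $t\le Cn^{2-\eta}$ and $|i-j|\ge\eta n/3$.

\noindent After diagonalizing $N$, these bounds apply to $A_{tN}$, uniformly on compact sets of positive definite $N$.
\end{lemma}

\begin{proof}
The eigenvalues of $\Lambda$ are $\lambda_j=4\sin^2(\pi j/2n)\ge4j^2/n^2$, $0\le j<n$. Its normalized eigenvectors are cosines, and those of $\nabla\nabla^*$ are sines, all bounded by $\sqrt{2/n}$. The operator $\nabla$ maps the $j$th cosine to $-\sqrt{\lambda_j}$ times the $j$th sine. Since $n^{-1}\sum_{j\ge1}\lambda_j^{m/2}e^{-t\lambda_j}\le Ct^{-(m+1)/2}$, we get (i) and the bound on the entries of $K_t$. The matrix $K_t$ is substochastic, and for $t\ge n^2$ its entries are at most $Cn^{-1}e^{-t/n^2}$. This gives (iii).

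Let $\mathsf p_t$ be the transition function of the continuous-time simple random walk on $\mathbb Z$. Then $A_t(i,j)$ is the sum of $\mathsf p_t(i-j')$ over $j'\in\{j,1-j\}+2n\mathbb Z$, and $j$ is the nearest of these points to $i$. As $\mathsf p_t$ is even and unimodal,
\[
\sum_x|\mathsf p_t(x+1)-\mathsf p_t(x)|=2\mathsf p_t(0)\le Ct^{-1/2},\qquad\sum_x|x+\tfrac12|\,|\mathsf p_t(x+1)-\mathsf p_t(x)|=1.
\]
This gives (ii), and Chernoff's inequality gives (iv).
\end{proof}

\begin{lemma}\label{Lfield}
Let $z$ be standard Gaussian and $1\le t\le t'\le n^2$.

(i) $A_{tN}z=\OO(t^{-1/4})$, $g_{tN}=\OO(t^{-1/2})$, $h_{tN}=\OO(t^{-3/4})$, $q_{tN}=\OO(t^{-1})$ and $\nabla^*q_{tN}=\OO(t^{-3/2})$.

(ii) $\int_t^{t'}q_{xN}\,dx=\OO(\sqrt{\log(t'/t)})$.

(iii) If $e/n$ converges to a point of $(0,1)$, then the finite-dimensional distributions of $(\beta_n^N(s)_e)_{N,s}$ converge, with all moments, to those of a centred Gaussian family satisfying \eqref{Gamma}. The limit does not depend on that point.
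\end{lemma}

\begin{proof}
Assertion (i) follows from Lemma \ref{Lheat}. For a $d\times d$ matrix $Q$, put
\[
\mathcal R(Q)_{aa'}:=\sum_{b,c,b',c'}\kappa_{abc}\kappa_{a'b'c'}Q_{bb'}Q_{cc'}.
\]
With $Q:=A_{tN}A_{t'N'}$, Wick's formula gives
\begin{equation}\label{cov}
\E\,q_{tN,e}\,q_{t'N',e}^\top=\frac12\sum_{i,j}\nabla A_{tN}(e,i)\,\mathcal R(Q(i,j))\,\nabla A_{t'N'}(e,j).
\end{equation}
By Lemma \ref{Lheat}(iii), both differences can be moved onto $\mathcal R(Q)$. By Lemma \ref{Lheat}(i), the result is $O((t+t')^{-2})$. Integrating, and using the equivalence of moments of Gaussian polynomials, we get (ii).

Let $\phi_N$ be the matrix heat kernel on $\R$, with Fourier transform $e^{-\theta^2N}$. Put $Q_\rho:=\phi_N*\phi_{\rho N'}$. Take $t=n^x$ with $0<x<2$, and $t'=\rho t$ with any $\rho>0$. By the local limit theorem and Lemma \ref{Lheat}, $t^2$ times \eqref{cov} tends to
\[
\Upsilon(\rho):=\frac12\iint\phi_N'(y)\,\mathcal R(Q_\rho(y-y'))\,\phi_{\rho N'}'(y')\,dy\,dy',
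\]
and it is bounded by $C(1+\rho)^{-2}$. Since $dt\,dt'=t^2\ell^2dx\,d\rho$, dominated convergence gives the covariance in \eqref{Gamma}, with $\Gamma(N,N')=\int_0^\infty N\Upsilon(\rho)N'\,d\rho$.

The heat equation gives $\partial_\rho Q_\rho(y)=-\int\phi_N'(y')N'\phi_{\rho N'}'(y'-y)\,dy'$. Therefore
\[
\tr(\Upsilon(\rho)N')=-\frac d{d\rho}\,\frac16\int\kappa\cdot Q_\rho(y)^{\otimes3}\kappa\,dy,
\]
and integration over $\rho$ yields
\[
\tr(N^{-1}\Gamma(N,N'))=\frac16\int\kappa\cdot\phi_N(y)^{\otimes3}\kappa\,dy.
\]
For scalars $a,b,c>0$, we have $\int\phi_a\phi_b\phi_c=(4\pi)^{-1}(ab+bc+ca)^{-1/2}$. Working in an eigenbasis of $N$, we see that the right-hand side is $\Psi(N^{-1})$. This formula also shows that $\Psi$ is well defined and continuous.

It remains to prove normality. A fixed linear combination of the coordinates of the $\ell\beta_n^N(s)_e$ is a centred quadratic form in $z$. Let $\widehat z_j$ be the coefficients of $z$ in the eigenbasis of $\Lambda$. For $t\le n^2$,
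\[
\max_i|(A_{tN}z)_i|\le Cn^{-1/2}\sum_je^{-ct(j+1)^2/n^2}|\widehat z_j|.
\]
Before centring, the form is therefore bounded by finitely many terms of the type
\[
C\int_1^{n^2}t^{-1/2}\max_i|(A_{tN}z)_i|^2dt\le C\sum_{j,j'}\frac{|\widehat z_j||\widehat z_{j'}|}{j+j'+2}\le C|z|^2,
\]
by Hilbert's inequality. After division by $\ell$, its eigenvalues tend to zero uniformly, while its variance converges. Lyapunov's theorem and (ii) finish the proof.
\end{proof}

For the last two lemmas, let $z^*$ be a standard Gaussian vector independent of $\xi$. Put
\[
B:=(I-A_t^2)^{1/2},\qquad y_t:=A_t\xi+Bz^*,\qquad\zeta:=A_tB^{-1}z^*,\qquad\EE:=\E[\,\cdot\mid y_t],
\]
where $B^{-1}$ is taken to vanish on constant arrays.

\begin{lemma}\label{Lswap}
For $t\ge1$,
\begin{equation}\label{rough}
\EE\nabla(\xi-\zeta)=\OO(t^{-1}+t^{-3/4}n^{-1/2}).
\end{equation}
For $1\le t\le n^2$,
\begin{equation}\label{fine}
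\EE\nabla(\xi-\zeta)=\nabla g_{tI}(y_t)+\OO(t^{-13/12}+t^{-3/4}n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
We may suppose that $t$ and $n$ are large. Write $A=A_t$. For sites $i\ne j$, put
\[
\chi:=\xi_i-\xi_j,\qquad b:=B^{-1}A(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})\in\R^n,\qquad\rho:=|b|.
\]
Then $\zeta_i-\zeta_j=\sum_lb_lz_l^*=\OO(\rho)$. The inequality $(e^{2t\lambda}-1)^{-1}\le e^{-t\lambda}/(2t\lambda)$ gives
\[
\rho^2\le\frac{|i-j|}{2t},\qquad\text{and}\qquad\rho^2\le\frac{K_t(e,e)}{2t}\le Ct^{-3/2}\ \text{ if }\{i,j\}=\{e,e+1\}.
\]

\emph{An exchange identity.} Exchange $\xi_i$ and $\xi_j$, and add $b\otimes\chi$ to $z^*$. This map is an involution and leaves $y_t$ unchanged. It preserves the product of the law of $\xi$ and Lebesgue measure, and multiplies the Gaussian density by $e^{-2\vartheta}$, where
\[
\vartheta:=\tfrac12\chi\cdot(\zeta_i-\zeta_j)+\tfrac14\rho^2|\chi|^2.
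\]
The Gaussian density times $1-\tanh\vartheta$ is thus invariant. Hence $\EE\psi=\EE[\psi\tanh\vartheta]$ for every integrable $\psi$ that changes sign under the map.

Let $f$ be a fixed polynomial in at most three of the $\xi_l$, and let $\tilde f$ be its image under the exchange. Let $\Theta$ be a polynomial in $z^*$ of degree at most two, with $\E\Theta^2\le1$. Let $\partial_b\Theta\in\R^d$ collect its derivatives along $b$ in the $d$ coordinates. Then $\partial_b\Theta=\OO(\rho)$, and the image of $\Theta$ is $\tilde\Theta=\Theta+\chi\cdot\partial_b\Theta+\OO(\rho^2)$. Taking $\psi=f\Theta-\tilde f\tilde\Theta$, we obtain, for $\rho\le1$,
\begin{equation}\label{swap}
\EE[(f-\tilde f)\Theta]=\EE\big[\tilde f\chi\cdot\partial_b\Theta+\tfrac12(f-\tilde f)\chi\cdot(\zeta_i-\zeta_j)\Theta\big]+\OO(\rho^2).
\end{equation}
In particular, the left-hand side is $\OO(\rho)$.

Suppose that the sites of $f$ lie in an interval of $L\le\min(n,t)$ sites. At most three exchanges move them to any other position in that interval. Averaging over $\lfloor L/3\rfloor$ disjoint positions gives
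\begin{equation}\label{repl}
\EE[f\Theta]=\langle f\rangle\,\EE\Theta+\OO\big(\sqrt{L/t}+L^{-1/2}\big),
\end{equation}
where $\langle f\rangle$ is the mean of $f$ under independent copies of the reference law.

\emph{First order.} In \eqref{swap}, take $(i,j)=(e+1,e)$, write $b_e$ for $b$, and let $f$ run over the coordinates of $\xi_{e+1}$. We have $\langle\xi_e\chi^\top\rangle=-I$ and $\langle\frac12\chi\chi^\top\rangle=I$. Apply \eqref{repl} to the right-hand side, with $L$ of order $\min(n,\sqrt t)$. This gives
\begin{equation}\label{stein}
\EE[\{\nabla(\xi-\zeta)\}_e\,\Theta]=-\EE\,\partial_{b_e}\Theta+\OO(t^{-1}+t^{-3/4}n^{-1/2}).
\end{equation}
The case $\Theta=1$ is \eqref{rough}.

From now on $t\le n^2$, so the remainder in \eqref{stein} is $\OO(1/t)$. Put $u:=Ay_t$. Then $u-\zeta=A^2(\xi-\zeta)$, and so $\nabla(u-\zeta)=K_{2t}\nabla(\xi-\zeta)$. Both $\nabla u$ and $\nabla\zeta$ are $\OO(t^{-3/4})$. Relation \eqref{stein} with $\Theta=1$ gives $\EE\nabla\zeta=\nabla u+\OO(1/t)$. Using it again, with $\Theta$ a normalized coordinate of $(\nabla\zeta)_e$, we get
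\[
\EE[(\nabla\zeta)_{e'}(\nabla\zeta)_e^\top]=(\nabla u)_{e'}(\nabla u)_e^\top+(\nabla A^4B^{-2}\nabla^*)(e',e)\,I+\OO(t^{-7/4}).
\]
Wick products in $\zeta$ refer to its covariance $A^2B^{-2}$, and those in $u$ refer to $A^2$. On arrays with mean zero, $A^2B^{-2}-A^4B^{-2}=A^2$. Summing over the edges $e'$ between $j$ and $i$, we conclude that
\begin{equation}\label{convert}
\EE\,\wick{\kappa((\nabla\zeta)_e,\zeta_i-\zeta_j)}=\wick{\kappa((\nabla u)_e,u_i-u_j)}+\OO(|i-j|\,t^{-7/4}).
\end{equation}

\emph{Second order.} Return to \eqref{swap} for the pair $(e+1,e)$ and $\Theta=1$, this time without using \eqref{repl}. It reads
\begin{align}
\EE\{\nabla(\xi-\zeta)\}_e={}&\frac12\sum_{i=e,e+1}\EE[(\xi_i\xi_i^\top-I)(\nabla\zeta)_e]\label{second}\\
&-\frac12\EE[(\xi_e\xi_{e+1}^\top+\xi_{e+1}\xi_e^\top)(\nabla\zeta)_e]+\OO(t^{-3/2}).\notag
\end{align}
Choose an interval of $L:=\min(n,\lceil t^{2/3}\rceil)\ge\sqrt t$ sites containing $e$ and $e+1$, and let $j$ be any other site in it. Apply \eqref{swap} to the pair $(i,j)$, with $f$ an entry of $\xi_i\xi_i^\top$, and then apply \eqref{repl}. The means of $\frac12(f-\tilde f)\chi$ and of $-\tilde f\chi$ both equal the corresponding entries of $\kappa$. Also, the derivative of $(\nabla\zeta)_e$ along $b$ is its covariance with $\zeta_i-\zeta_j$. Hence
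\[
\EE[(\xi_i\xi_i^\top-\xi_j\xi_j^\top)(\nabla\zeta)_e]=\EE\,\wick{\kappa((\nabla\zeta)_e,\zeta_i-\zeta_j)}+\OO(Lt^{-7/4}).
\]
Do the same for the pair $(e,j)$, with $f$ an entry of $\xi_e\xi_{e+1}^\top$. Now both means vanish. So $\xi_e$ may be replaced by $\xi_j$ in the second line of \eqref{second}, with the same error.

Use \eqref{convert} and average over $j$. The averages of $\xi_j\xi_j^\top-I$, of $\xi_j$ and of $u_j$ are $\OO(L^{-1/2})$. Thus
\[
\EE\{\nabla(\xi-\zeta)\}_e=\tfrac12\wick{\kappa((\nabla u)_e,u_e+u_{e+1})}+\OO(Lt^{-7/4}+L^{-1/2}t^{-3/4}).
\]
The main term is $(\nabla g_{tI}(y_t))_e$, and the choice of $L$ gives \eqref{fine}.
\end{proof}

\begin{lemma}\label{Lcoupling}
Let $1\le T\le n^2$. One can couple $\xi$ with a standard Gaussian vector $z$ so that
\[
\mathsf S\xi-\mathsf Sz=-\int_1^Tq_{tI}(z)\,dt+R\ \text{ on }\Omega_0,\qquad R=\OO(1),\qquad\PP(\Omega_0^c)\le C\sqrt{n/T}.
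\]
If $T=n^2$, one may take $\PP(\Omega_0^c)=0$. The coupling of $\bar\xi$ with $\bar z$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
We have $\dot y_t=-\Lambda A_t(\xi-\zeta)$. So the laws of $y_t$ solve the continuity equation with velocity $-\nabla^*v_t$, where $v_t(y_t):=K_t\,\EE\nabla(\xi-\zeta)$. Since $\nabla^*K_t=A_{t/2}\nabla^*K_{t/2}$, Lemmas \ref{Lheat} and \ref{Lswap} give, for $t\ge1$,
\begin{equation}\label{v1}
v_t=\OO(t^{-1}e^{-t/4n^2}),\qquad\nabla^*v_t=\OO(t^{-3/2}),
\end{equation}
and, for $1\le t\le n^2$,
\begin{equation}\label{v2}
v_t=q_{tI}(y_t)+\OO(t^{-13/12}+t^{-3/4}n^{-1/2}).
\end{equation}
After the change of time $t\mapsto1/t$, the superposition principle provides a process $(\tilde y_t)_{1\le t\le\infty}$ with these marginals and this velocity. Glue it to $\xi$ at $\tilde y_1=y_1$. Its mean over sites stays equal to $\bar\xi$, and $\frac d{dt}\mathsf S\tilde y_t=v_t(\tilde y_t)$.

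The operators $\mathsf S(I-A_1)$ and $\mathsf S(I-A_1^2)^{1/2}$ have bounded norms, because $|\mathsf Sx|^2=x\cdot\Lambda^{-1}x$ when $\bar x=0$. Hence $\mathsf S(\xi-y_1)=\OO(1)$.

Draw $\bar z$ from its prescribed conditional law given $\bar\xi$, independently of the rest. Put $\hat z:=\tilde y_{T'}-\bar\xi+\bar z$, where $T'=T$ if $T<n^2$ and $T'=\infty$ if $T=n^2$. For $t\le T$, relation \eqref{v1} gives $\hat z-\tilde y_t=\OO(t^{-1/2}+n^{-1/2})$. As $A_t\tilde y_t=\OO(t^{-1/4})$, it follows that
\[
q_{tI}(\hat z)-q_{tI}(\tilde y_t)=\OO(t^{-5/4}+t^{-3/4}n^{-1/2}).
\]
This remainder and the one in \eqref{v2} have bounded integrals over $[1,n^2]$. Moreover, $\int_{n^2}^\infty v_t\,dt=\OO(1)$. Therefore
\[
R:=\mathsf S\xi-\mathsf S\hat z+\int_1^Tq_{tI}(\hat z)\,dt=\OO(1).
\]
If $T'=\infty$, then $\tilde y_\infty-\bar\xi$ is standard Gaussian on the space of arrays with mean zero, and is independent of $\bar\xi$. So $z:=\hat z$ has the required law.

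Let now $T'=T$. Given $\bar\xi$, the law of $y_t-\bar\xi$ evolves under the Ornstein--Uhlenbeck semigroup with generator $-\Div\Lambda\grad$ on that space. The gradient of the logarithm of its density, relative to the Gaussian law, is the centred part of
\[
y_t-B^{-1}\EE z^*=\EE[A_t(\xi-\zeta)].
\]
Applying $\nabla$ to it gives $v_t$. By de Bruijn's identity and \eqref{v1}, the relative entropy at time $T$, averaged over $\bar\xi$, equals
\[
\int_T^\infty\E|v_t|^2dt\le Cn/T.
\]
Conditionally on $\bar\xi$, couple $\tilde y_T-\bar\xi$ maximally with a standard Gaussian array $z^\circ$ of mean zero. By Pinsker's inequality, they differ with probability at most $C\sqrt{n/T}$. Take $z:=z^\circ+\bar z$ and $\Omega_0:=\{z=\hat z\}$.
\end{proof}

\medskip\noindent\textbf{References}\medskip

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

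Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 433--477.

Armegioiu, V., Goldman, M., Grotto, F. and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

Bobkov, S. G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 229--262.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.} 24, 266--279. arXiv:1302.1666.

Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152, 231--264.

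Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.

Einmahl, J. H. J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Gon\c{c}alves, P. and Jara, M. (2014). Nonlinear fluctuations of weakly asymmetric interacting particle systems. \emph{Arch. Ration. Mech. Anal.} 212, 597--644.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Huang, W., Wang, R., Wu, Y. and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

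Necir, A. (2026). Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.

Peng, S. (2019). \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.

Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer.

Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. \emph{Electron. Commun. Probab.} 16, 96--103.

Zaitsev, A. Yu. (1998). Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Statist.} 2, 41--108.

}

\end{document}
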